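# Second-Order Contingent Derivatives beyond Polyhedrality: Exact Sum-Rules and Application

Claude

*Autonomous unpublished manuscript*

**Abstract** Jelitte computed the second-order (Studniarski) contingent derivative of the sum of a smooth and a set-valued mapping under a condition that holds for polyhedral mappings but can fail as soon as curvature is present. We prove two kinds of exact sum-rules that go beyond it. The first contains his theorems and expresses the derivative by the closed linear image of a second-order tangent set. For constraints given by a prox-regular set with convex second-order tangent set, this rule holds for all smooth mappings if and only if the set is parabolically regular in the given direction. For the normal cone mapping of the semidefinite cone, both this rule and Jelitte's formula can fail. Our second rule covers such mappings under a relaxed monotonicity condition and a second-order derivability condition. It gives the derivative as a curvature term plus the normal cone to the solution set of the linearized problem. We make it explicit for semidefinite complementarity systems with monotone linearization, without strict complementarity or nondegeneracy, and compute tangents to solution sets under a square-root error bound.

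**Keywords** Second-Order Contingent Derivative · Generalized Equation · Parabolic Regularity · Maximal Monotone Mapping · Semidefinite Complementarity · Hölder Metric Subregularity

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 47H05 · 90C33

## 1 Introduction

At a degenerate solution of a generalized equation
$$0\in F(u)+\Gamma(u), \tag{1}$$
linearization may not identify the tangents to the solution set. Second-order contingent derivatives can take its place. Their zeros are exactly the tangents under a square-root error bound [15], and they characterize square-root strong subregularity [12]. To use these facts, one needs the derivative of $F+\Gamma$ in terms of the data.

Early sum-rules [8,18] require the smooth part to be degenerate at first order, as explained in [9]. Jelitte [9, Theorems 1–2] removed this restriction. Let $\Omega$ be a constraint set or the graph of $\Gamma$, let $L$ be the derivative of the smooth part at $\xi\in\Omega$, and put $Z:=L(\Omega-\xi)$. For a direction $\omega$, he assumes
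$$T_Z(0)=\begin{cases}LT^2_\Omega(\xi|\omega)&\text{if }T^2_\Omega(\xi|\omega)\ne\varnothing,\\ \{0\}&\text{otherwise}\end{cases} \tag{2}$$
for $\Omega$, or for each of finitely many components, and obtains the derivative from translates of the cones $T_Z(0)$. Polyhedral sets satisfy this componentwise. However, (2) forces a nonempty set $LT^2_\Omega(\xi|\omega)$ to be a cone, and it already fails for a parabola [9, Example 1]. The later preprint [10] asks when the derivative of the sum equals the sum of the derivatives. That identity fails in Examples 1 and 3 below.

Second-order tangent sets are known for important nonpolyhedral sets, including conic complementarity sets [4,6,13]. Related second-order expansions were recently used to analyze an algorithm for semidefinite programming [11]. They describe perturbations of size $O(t^2)$ of the ray $\xi+t\omega$. The second-order contingent derivative admits all perturbations of size $o(t)$, and this difference is the main obstacle to computing it.

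We obtain two improvements of [9]. First, Theorems 1–2 replace (2) by strictly weaker hypotheses, which hold for finite unions of second-order regular sets, such as the semidefinite and second-order cones. For prox-regular sets with convex second-order tangent set, Theorem 1 gives a necessary and sufficient condition for the resulting rule to hold for all smooth mappings.

Second, Theorem 3 treats mappings for which both $T_Z(0)$ and $\operatorname{cl}(LT^2_\Omega(\xi|\omega))$ can give the wrong answer. It applies, for instance, when $F'(u^*)$ is positive semidefinite and $\Gamma$ is maximal monotone with a resolvent that has second-order expansions along rays. For semidefinite complementarity systems with monotone linearization, it reads
$$C^2(F+\Gamma)(u^*|0)(w)=\tfrac12EF(u^*;w)+\theta(w)+N_\Lambda(w).$$
Here $EF$ is the second-order term of $F$, $\Lambda$ is the solution set of the linearized problem, and $\theta$ is an explicit quadratic mapping. No error bound is assumed for this formula.

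Section 2 collects definitions and auxiliary results, Section 3 contains the sum-rules, and Section 4 applies them to solution sets.

Our notation follows [9]. Norms are Euclidean, $\mathscr B_\rho$ is the closed ball of radius $\rho$ about the origin, and $\mathscr I$ is the identity. The contingent and limiting normal cones to $\Omega$ at $\xi$ are $T_\Omega(\xi)$ and $N_\Omega(\xi)$. The support function of a set $C$ is $\sigma_C$, with $\sigma_\varnothing\equiv-\infty$. The indicator mapping $\Delta_\Omega$ has the value $\{0\}$ on $\Omega$ and is empty elsewhere. The space $\mathbb S^m$ of symmetric matrices carries the trace inner product, and $\mathbb S^m_+$ is its positive semidefinite cone.

## 2 Preliminaries

We begin with the geometric objects and then turn to mappings. Lemma 1 is the basis of Sections 3.1–3.2, and Lemma 2 is needed in Section 3.3.

**Definition 1** Let $\xi\in\Omega\subset\mathbb R^p$ and $\omega\in T_\Omega(\xi)$. A sequence $(t_k,r^k)$ is *admissible* if
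$$t_k\searrow0,\qquad t_kr^k\to0,\qquad \xi+t_k\omega+\tfrac12t_k^2r^k\in\Omega\quad\forall k.$$

(a) The *second-order tangent set* $T^2=T^2_\Omega(\xi|\omega)$ consists of the limits of $r^k$ along admissible sequences. A vector $r$ is an *inner second-order tangent* if $\operatorname{dist}[\xi+t\omega+\frac12t^2r,\Omega]=o(t^2)$ as $t\searrow0$.

(b) For a matrix $L$ with $L\omega=0$, the set $R^L_\Omega(\xi|\omega)$ consists of the limits of $Lr^k$ along admissible sequences. The sequence $\{r^k\}$ itself may be unbounded.

(c) For $v\perp\omega$, let $\kappa(v)$ be the supremum of $\limsup_k\langle v,r^k\rangle$ over all admissible sequences.

(d) $\Omega$ is *outer second-order regular* at $\xi$ for $\omega$ if $\operatorname{dist}[r^k,T^2]\to0$ for every admissible sequence.

Admissible sequences exist because $\omega\in T_\Omega(\xi)$. The set in (b) is a variant of a construction in [1], and (d) goes back to Bonnans, Cominetti and Shapiro [3]. Convex polyhedral sets, second-order cones and semidefinite cones satisfy (d) for all $\xi$ and $\omega$, with $T^2$ convex [3,4].

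The number $-\kappa(v)$ is the second subderivative $d^2\delta_\Omega(\xi|v)(\omega)$ of the indicator function [16]. Clearly $\kappa(v)\ge\sigma_{T^2}(v)$. We call $\Omega$ *parabolically regular at $\xi$ in direction $\omega$* if
$$\kappa(v)=\sigma_{T^2}(v) \tag{3}$$
for all $v\in N_\Omega(\xi)$ with $v\perp\omega$. This is the directional form of the property in [16, Definition 13.65]; see [14, Theorem 3.3]. For $v=0$, equality (3) says that $T^2\neq\varnothing$. Property (d) implies (3) for every $v\perp\omega$.

Finally, a closed set $\Omega$ is *proximally regular at $\xi$* if each $v\in N_\Omega(\xi)$ admits $\rho\ge0$ with
$$\langle v,x-\xi\rangle\le\rho\|x-\xi\|^2\qquad\forall x\in\Omega. \tag{4}$$
Closed convex sets and closed prox-regular sets have this property.

**Lemma 1** *Let $\omega\in\ker L\cap T_\Omega(\xi)$, and put $Z:=L(\Omega-\xi)$ and $R:=R^L_\Omega(\xi|\omega)$.*

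*(a) It holds that $\operatorname{cl}(LT^2)\subset R\subset T_Z(0)$. If $T_Z(0)=\{0\}$, then $R=\{0\}$.*

*(b) Each of the following conditions implies $R=\operatorname{cl}(LT^2)$:*

- *(i) $T_Z(0)=\operatorname{cl}(LT^2)$.*
- *(ii) $\Omega$ is outer second-order regular at $\xi$ for $\omega$.*
- *(iii) $\operatorname{cl}(LT^2)$ is convex, and (3) holds for all $v\in\operatorname{im}L^\top$.*

*(c) If $\Omega$ is proximally regular at $\xi$ and $T^2\ne\varnothing$, then $\sigma_{T^2}(v)=+\infty$ for all $v\notin N_\Omega(\xi)$.*

*Proof* (a): The set $R$ contains $LT^2$, and it is closed by a diagonal argument. Every admissible sequence satisfies $\frac12t_k^2Lr^k\in Z$, so $R\subset T_Z(0)$. If $T_Z(0)=\{0\}$, then $0$ is isolated in $Z$. Since $t_k^2Lr^k\to0$, we then have $Lr^k=0$ for large $k$.

(b): Case (i) follows from (a). In case (ii), use $\operatorname{dist}[Lr^k,LT^2]\le\|L\|\operatorname{dist}[r^k,T^2]\to0$. In case (iii), $T^2$ is nonempty, and every $z\in R$ satisfies
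$$\langle\lambda,z\rangle\le\kappa(L^\top\lambda)=\sigma_{T^2}(L^\top\lambda)=\sigma_{\operatorname{cl}(LT^2)}(\lambda)\qquad\forall\lambda.$$
Hence $z$ belongs to the closed convex set $\operatorname{cl}(LT^2)$.

(c): The vectors satisfying (4) for some $\rho$ form a convex subcone of $N_\Omega(\xi)$. Thus $N_\Omega(\xi)$ is a closed convex cone, and its polar contains some $d$ with $\langle v,d\rangle>0$. This polar is the regular tangent cone [16, Theorem 6.28]. Take $r\in T^2$ and points $x^k=\xi+t_k\omega+\frac12t_k^2r^k\in\Omega$ with $r^k\to r$. For each $\gamma>0$, the definition of regular tangents gives $d^k\to\gamma d$ with $x^k+\frac12t_k^2d^k\in\Omega$. Therefore $r+\gamma d\in T^2$, and we let $\gamma\to\infty$. □

**Definition 2** For $S:\mathbb R^p\rightrightarrows\mathbb R^q$ and $(\xi,\eta)\in\operatorname{gph}S$, the *contingent derivative* $CS(\xi|\eta)$ is the mapping with graph $T_{\operatorname{gph}S}(\xi,\eta)$. The *second-order contingent derivative* is
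$$C^2S(\xi|\eta)(\omega):=\{\chi\mid\exists t_k\searrow0,\ \exists(\omega^k,\chi^k)\to(\omega,\chi):\ \eta+t_k^2\chi^k\in S(\xi+t_k\omega^k)\ \forall k\}.$$
We omit $\eta$ if $S(\xi)$ is a singleton.

**Definition 3** ([9]) A mapping $\Phi$ has a *semi-quadratic expansion* at $\xi$ for $\omega\ne0$ if it is differentiable at $\xi$ and, for some vector $E\Phi(\xi;\omega)$,
$$\Phi(\xi+t\omega')=\Phi(\xi)+t\Phi'(\xi)\omega'+\tfrac12t^2E\Phi(\xi;\omega)+o(t^2)\qquad\text{as }t\searrow0,\ \omega'\to\omega.$$

For twice differentiable $\Phi$, one has $E\Phi(\xi;\omega)=\Phi''(\xi)[\omega,\omega]$.

We use the following facts from [16, Chapter 12]. A monotone mapping $D:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal if and only if $\mathscr I+D$ is onto (Minty's theorem). In that case its graph is closed and homeomorphic to $\mathbb R^n$, and its values are convex. Moreover, $\operatorname{cl}(\operatorname{dom}D)$ is a convex set whose relative interior lies in $\operatorname{dom}D$.

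The next lemma is known for domains with nonempty interior; see Borwein and Yao [5]. We prove the relative version that we need.

**Lemma 2** *Let $D:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone with $0\in\Lambda:=\operatorname{cl}(\operatorname{dom}D)$. Let $\Lambda_0$ be dense in $\Lambda$, and let $\theta(w)\in D(w)$ for $w\in\Lambda_0$. With $P$ the orthogonal projection onto $V:=\operatorname{span}\Lambda$, put*
$$Q(w):=\{z\mid\exists w^k\in\Lambda_0:\ w^k\to w,\ P\theta(w^k)\to z\}. \tag{5}$$
*Then $D(w)=\operatorname{cl}(\operatorname{conv}Q(w)+N_\Lambda(w))$ for all $w\in\Lambda$.*

*Proof* Denote the right-hand side by $C$.

"$\supset$": Maximality gives $D(w')+N_\Lambda(w')\subset D(w')$ for all $w'\in\Lambda$. Since $V^\perp\subset N_\Lambda(w')$, we have $P\theta(w')\in D(w')$ on $\Lambda_0$. Closedness of the graph and convexity of the values now yield $C\subset D(w)$.

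"$\subset$": Let $z\in D(w)$. The convex cone
$$O:=\operatorname{ri}T_\Lambda(w)=\{\gamma(w'-w)\mid\gamma>0,\ w'\in\operatorname{ri}\Lambda\}$$
is open in $V$. Fix $d\in O$. By density, there are $\tau_k\searrow0$ and $w^k\in\Lambda_0$ with $d^k:=(w^k-w)/\tau_k\to d$. For $s^k:=P\theta(w^k)$, monotonicity gives
$$\langle s^k-z,d^k\rangle\ge0. \tag{6}$$

Suppose that $\|s^k\|\to\infty$ and $s^k/\|s^k\|\to e\in V$ along a subsequence. For each $(w',z')\in\operatorname{gph}D$, divide $\langle s^k-z',w^k-w'\rangle\ge0$ by $\|s^k\|$. In the limit, this shows $e\in N_\Lambda(w)$. Since $d+\delta e\in O$ for small $\delta>0$, it follows that $\langle e,d\rangle\le-\delta$. But (6) implies $\langle e,d\rangle\ge0$, a contradiction.

So $\{s^k\}$ has a cluster point, which lies in $Q(w)$. Thus $C\ne\varnothing$, and (6) gives
$$\langle z,d\rangle\le\sigma_C(d) \tag{7}$$
for all $d\in O$. Moreover, $\sigma_C$ is finite on $O$. Indeed, for small $\tau>0$ there is $z'\in D(w+\tau d)$, and monotonicity gives $\sigma_C(d)\le\langle z',d\rangle$.

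Now take $d\in T_\Lambda(w)$ and $d_0\in O$. Then $d+\delta d_0\in O$ for $\delta>0$, whence $\langle z,d+\delta d_0\rangle\le\sigma_C(d)+\delta\sigma_C(d_0)$. Letting $\delta\searrow0$ extends (7) to $T_\Lambda(w)$. Outside this cone we have $\sigma_C=+\infty$, because $C+N_\Lambda(w)\subset C$. Hence (7) holds for every $d$, and $z\in C$. □

## 3 Exact Computation of Second-Order Contingent Derivatives

We first treat indicator mappings and then pass to general mappings through their graphs, as in [9]. The last subsection uses monotonicity to reach cases in which the rules of the first two fail.

### 3.1 Sums with an Indicator Mapping

The following reduction needs no assumption on the set. For inclusions, a similar identity appears in [9, Remark 4].

**Lemma 3** *Let $\Phi:\mathbb R^p\to\mathbb R^q$ have a semi-quadratic expansion at $\xi^*\in\Omega$ for $\omega\ne0$, and put $L:=\Phi'(\xi^*)$. If $\omega\in\ker L\cap T_\Omega(\xi^*)$, then*
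$$C^2(\Phi+\Delta_\Omega)(\xi^*)(\omega)=\tfrac12\big(E\Phi(\xi^*;\omega)+R^L_\Omega(\xi^*|\omega)\big).$$
*Otherwise, the left-hand side is empty.*

*Proof* Let $t_k\searrow0$ and $\omega^k\to\omega$ with $\xi^*+t_k\omega^k\in\Omega$. Such sequences exist exactly when $\omega\in T_\Omega(\xi^*)$, and they satisfy
$$t_k^{-2}\big(\Phi(\xi^*+t_k\omega^k)-\Phi(\xi^*)\big)=t_k^{-1}L\omega^k+\tfrac12E\Phi(\xi^*;\omega)+o(1).$$
Convergence of the left-hand side forces $L\omega=0$. In that case, the substitution $\omega^k=\omega+\frac12t_kr^k$ identifies these sequences with the admissible ones, and $t_k^{-1}L\omega^k=\frac12Lr^k$. □

**Theorem 1** *Let $\Omega\subset\mathbb R^p$ be closed, $\xi^*\in\Omega$, and $0\ne\omega\in T_\Omega(\xi^*)$. Let $\mathcal F$ be the class of mappings $\Phi:\mathbb R^p\to\mathbb R^q$, with $q$ arbitrary, that have a semi-quadratic expansion at $\xi^*$ for $\omega$ and satisfy $\Phi'(\xi^*)\omega=0$.*

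*(a) Let $\Phi\in\mathcal F$ and $L:=\Phi'(\xi^*)$. Let $\Omega$ be the union of closed sets $\Omega_1,\dots,\Omega_l$, and put $I_0:=\{i\mid\xi^*\in\Omega_i,\ \omega\in T_{\Omega_i}(\xi^*)\}$. Suppose that each $i\in I_0$ falls under one of two cases:*

- *$\Omega_i$ satisfies one of the conditions in Lemma 1(b). Then put $R_i:=\operatorname{cl}(LT^2_{\Omega_i}(\xi^*|\omega))$.*
- *The tangent cone to $L(\Omega_i-\xi^*)$ at $0$ is $\{0\}$. Then put $R_i:=\{0\}$.*

*Then*
$$C^2(\Phi+\Delta_\Omega)(\xi^*)(\omega)=\bigcup_{i\in I_0}\tfrac12\big(E\Phi(\xi^*;\omega)+R_i\big).$$

*(b) Suppose that $\Omega$ is proximally regular at $\xi^*$ and that $T^2_\Omega(\xi^*|\omega)$ is convex. Then the following are equivalent:*

- *(i) For every $\Phi\in\mathcal F$,*
$$C^2(\Phi+\Delta_\Omega)(\xi^*)(\omega)=\tfrac12\Big(E\Phi(\xi^*;\omega)+\operatorname{cl}\big(\Phi'(\xi^*)T^2_\Omega(\xi^*|\omega)\big)\Big). \tag{8}$$
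- *(ii) Equality (8) holds for all $\Phi=\langle v,\cdot\rangle$ with $v\in N_\Omega(\xi^*)$ and $v\perp\omega$.*
- *(iii) $\Omega$ is parabolically regular at $\xi^*$ in direction $\omega$.*

*Proof* (a): An admissible sequence for $\Omega$ has a subsequence whose points lie in a single $\Omega_i$. Closedness of $\Omega_i$ gives $i\in I_0$. Hence $R^L_\Omega(\xi^*|\omega)=\bigcup_{i\in I_0}R^L_{\Omega_i}(\xi^*|\omega)$, and Lemmas 1 and 3 give the claim.

(b): Clearly (i) implies (ii). Assume (ii), and let $v\in N_\Omega(\xi^*)$ with $v\perp\omega$. For any admissible sequence, (4) yields
$$\langle v,r^k\rangle\le2\rho\,\|\omega+\tfrac12t_kr^k\|^2.$$
Thus $s:=\limsup_k\langle v,r^k\rangle<+\infty$. If $s$ is finite, it belongs to $R^{v^\top}_\Omega(\xi^*|\omega)$, which equals $\operatorname{cl}(v^\top T^2)$ by (ii) and Lemma 3. So $s\le\sigma_{T^2}(v)$ in every case. This proves (3), and hence (iii).

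Assume (iii). Taking $v=0$ shows $T^2\ne\varnothing$. By Lemma 1(c) and $\kappa\ge\sigma_{T^2}$, equality (3) then holds for all $v\perp\omega$. For $\Phi\in\mathcal F$, this includes all $v\in\operatorname{im}\Phi'(\xi^*)^\top$. Now Lemma 1(b)(iii) and Lemma 3 give (8). □

*Remark 1* Condition (2) implies either Lemma 1(b)(i) or $T_Z(0)=\{0\}$. Therefore part (a) contains [9, Theorem 1].

*Example 1* Let $\Omega=\{\xi\in\mathbb R^2\mid\xi_1\ge\xi_2^2\}$, $\Phi(\xi)=\xi_1$, $\xi^*=0$ and $\omega=(0,1)$. Here $T^2=[2,\infty)\times\mathbb R$, and every admissible sequence satisfies $r_1^k\ge2+o(1)$. So Lemma 1(b)(ii) applies, and the derivative is $[1,\infty)$. In contrast, $T_Z(0)=\mathbb R_+$, and the sum of the derivatives of $\Phi$ and $\Delta_\Omega$ is $\mathbb R$.

The closure in (8) cannot be omitted. For $\Omega=\mathbb S^3_+$, $\xi^*=0$, $\omega=e_1e_1^\top$ and $\Phi(X)=(X_{22},X_{23})$, the set $T^2$ consists of the matrices whose lower right $2\times2$ block is positive semidefinite. Its image $\{z\mid z_1>0\}\cup\{0\}$ is not closed. □

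Without parabolic regularity, the objects considered so far need not determine the derivative, even for convex semialgebraic sets.

*Example 2* For $j=1,2$, consider the closed convex sets
$$\Omega_j:=\big\{(s,x_1,x_2,y)\ \big|\ y\ge\max\{|s|^{3/2}-x_j,\,0\}^{4/3}\big\},$$
with $\xi^*=0$, $\omega=(1,0,0,0)$ and $\Phi(s,x_1,x_2,y)=(x_2,y)$. Both sets have the tangent cone $\{y\ge0\}$, the second-order tangent set $\{y\ge2\}$, and $T_Z(0)=\mathbb R\times\mathbb R_+$. They also have the same function $\kappa$. The curve with $s=t$, $x_j=t^{3/2}$ and all other coordinates zero shows that $\kappa=0$ on the ray spanned by $(0,0,0,-1)$. For all other $v\perp\omega$, we have $\kappa(v)=\sigma_{T^2}(v)=+\infty$.

Convergence of $Lr^k$ requires $x_2=O(t_k^2)$. In $\Omega_1$ we may still take $x_1=t_k^{3/2}$, whereas in $\Omega_2$ we must have $y\ge t_k^2(1+o(1))$. The two derivatives are therefore $\mathbb R\times[0,\infty)$ and $\mathbb R\times[1,\infty)$. □

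### 3.2 Sums with a General Mapping

Let $F:\mathbb R^n\to\mathbb R^m$ be differentiable at a solution $u^*$ of (1), where $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^m$. From now on, we write
$$y^*:=-F(u^*),\qquad A:=F'(u^*),\qquad\Lambda:=\{w\mid0\in Aw+C\Gamma(u^*|y^*)(w)\}.$$
The closed cone $\Lambda$ is the solution set of the linearized problem. It contains the domain of $C^2(F+\Gamma)(u^*|0)$.

**Theorem 2** *Let $\operatorname{gph}\Gamma$ be the union of closed sets $\Omega_1,\dots,\Omega_l$, and let $F$ have a semi-quadratic expansion at $u^*$ for $w\in\Lambda\setminus\{0\}$. Suppose that these sets satisfy the hypothesis of Theorem 1(a) for $\xi^*=(u^*,y^*)$, $\omega=(w,-Aw)$ and $L=(A,\mathscr I)$. Then, with $I_0$ and $R_i$ as defined there,*
$$C^2(F+\Gamma)(u^*|0)(w)=\bigcup_{i\in I_0}\tfrac12\big(EF(u^*;w)+R_i\big).$$
*In particular, let $\Gamma\equiv\Gamma_0$, where $\Gamma_0$ is proximally regular at $y^*$ and parabolically regular there in direction $-Aw$, and $T^2_{\Gamma_0}(y^*|-Aw)$ is convex. Then*
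$$C^2(F+\Gamma)(u^*|0)(w)=\tfrac12\Big(EF(u^*;w)+\operatorname{cl}\big(\operatorname{im}A+T^2_{\Gamma_0}(y^*|-Aw)\big)\Big). \tag{9}$$

*Proof* As in [9, Lemma 6], put $\Phi(u,y):=F(u)+y$. If $F(u^*+t_kw^k)+y^k=O(t_k^2)$ with $t_k\searrow0$ and $w^k\to w$, then $(y^k-y^*)/t_k\to-Aw$. Consequently,
$$C^2(F+\Gamma)(u^*|0)(w)=C^2(\Phi+\Delta_{\operatorname{gph}\Gamma})(\xi^*)(\omega).$$
Since $E\Phi(\xi^*;\omega)=EF(u^*;w)$, the first claim follows from Theorem 1(a).

For (9), we verify Lemma 1(b)(iii) for $\Omega=\mathbb R^n\times\Gamma_0$. Its second-order tangent set $\mathbb R^n\times T^2_{\Gamma_0}(y^*|-Aw)$ is nonempty and convex. Let $v=(A^\top\lambda,\lambda)$. If $A^\top\lambda\ne0$, both sides of (3) are $+\infty$. Otherwise $\lambda\perp Aw$, and (3) reduces to the same equality for $\Gamma_0$ and $\lambda$. The latter holds by assumption and Lemma 1(c). □

*Remark 2* Theorem 2 contains [9, Theorem 2]. It also computes the set $\mathscr T^2(w)$ that Arutyunov, Avakov and Izmailov [1] associate with a constraint $F(u)\in K$. According to [9, Remark 4], an explicit formula was previously available only for polyhedral $K$. Comparing (9) for $\Gamma_0=-K$ with [9, formula (29)] gives
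$$\mathscr T^2(w)=\operatorname{cl}\big(\operatorname{im}A+T^2_K(F(u^*)|Aw)\big)$$
whenever (9) applies. This includes the second-order and semidefinite cones, with no constraint qualification.

### 3.3 Sums of Monotone Type

Let $m=n$, and consider the partial linearization
$$M(h):=F(u^*)+Ah+\Gamma(u^*+h),$$
which satisfies $0\in M(0)$. We use three conditions.

**(M1)** Some relatively open neighborhood of $(u^*,y^*)$ in $\operatorname{gph}\Gamma$ is homeomorphic to an open subset of $\mathbb R^n$.

**(M2)** There are $c,\varepsilon>0$ such that all $p=(h,y)$ and $p'=(h',y')$ in $\operatorname{gph}M\cap\mathscr B_\varepsilon$ satisfy
$$\langle y-y',h-h'\rangle\ge-c\Big(\|y-y'\|^2+(\|p\|+\|p'\|)\|h-h'\|^2\Big).$$

**(M3)** For each $w$ in a dense subset $\Lambda_0$ of $\Lambda$, the set $\operatorname{gph}\Gamma$ has an inner second-order tangent $(a(w),b(w))$ at $(u^*,y^*)$ for the direction $(w,-Aw)$.

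Conditions (M1) and (M2) hold if $\Gamma$ is maximal monotone and $A$ is positive semidefinite, not necessarily symmetric. The two error terms in (M2) admit nonmonotone problems as well. Condition (M3) asks for just one second-order tangent per direction.

We study the rescaled graphs
$$\mathcal G_t:=\{(w,z)\mid t^2z\in M(tw)\}\qquad(t>0),$$
whose outer limit as $t\searrow0$ is $\operatorname{gph}C^2M(0|0)$. The next lemma adapts to (M2) the classical fact that graphical limits preserve maximal monotonicity in finite dimensions [16, Chapter 12].

**Lemma 4** *Assume (M1) and (M2), and put $\varphi(w):=2c\|w\|w$. Every sequence $t_k\searrow0$ has a subsequence along which $\mathcal G_{t_k}$ converges, in the Painlevé–Kuratowski sense, to the graph of a mapping $D$ such that $D+\varphi$ is maximal monotone.*

*Proof* All sets $\mathcal G_t$ contain the origin. By [16, Theorem 4.18], we may assume that $\mathcal G_{t_k}\to\operatorname{gph}D$ for some $D$. The sets
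$$\widehat{\mathcal G}_t:=\{(w,z+\varphi(w))\mid(w,z)\in\mathcal G_t\}$$
then converge along $\{t_k\}$ to $\operatorname{gph}(D+\varphi)$.

*Monotonicity.* Let $(w,z),(w',z')\in\mathcal G_t$ lie in a fixed bounded set, and let $t$ be small. Apply (M2) to $(tw,t^2z)$ and $(tw',t^2z')$, and divide by $t^3$. This gives
$$\langle z-z',w-w'\rangle\ge-ct\|z-z'\|^2-c\big(\|w\|+\|w'\|+t\|z\|+t\|z'\|\big)\|w-w'\|^2.$$
Direct expansion also shows
$$\langle\varphi(w)-\varphi(w'),w-w'\rangle=c(\|w\|+\|w'\|)\big(\|w-w'\|^2+(\|w\|-\|w'\|)^2\big).$$
Add these relations, and note that $\varphi$ is Lipschitz on bounded sets. For each $\rho>0$ we obtain a constant $c_\rho$ such that, for all small $t$,
$$\langle\hat z-\hat z',w-w'\rangle\ge-c_\rho t\,\|(w,\hat z)-(w',\hat z')\|^2\qquad\forall(w,\hat z),(w',\hat z')\in\widehat{\mathcal G}_t\cap\mathscr B_\rho. \tag{10}$$
Passing to the limit shows that $D+\varphi$ is monotone.

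*Maximality.* Fix $\rho>0$, and put $\pi(w,\hat z):=w+\hat z$. For small $t$, (10) implies
$$\|\pi(p)-\pi(p')\|\ge\tfrac12\|p-p'\|\qquad\forall p,p'\in\widehat{\mathcal G}_t\cap\mathscr B_\rho. \tag{11}$$
The mapping
$$(w,\hat z)\mapsto\big(u^*+tw,\ y^*-tAw+t^2(\hat z-\varphi(w))\big)$$
is a homeomorphism of $\mathbb R^{2n}$ that carries $\widehat{\mathcal G}_t$ onto $\operatorname{gph}\Gamma$. For small $t$, it sends $\mathscr B_\rho$ into any prescribed neighborhood of $(u^*,y^*)$. By (M1), this point has a compact neighborhood in $\operatorname{gph}\Gamma$. Hence, for small $t$, the set $\widehat{\mathcal G}_t\cap\mathscr B_\rho$ is compact, and $\widehat{\mathcal G}_t\cap\operatorname{int}\mathscr B_\rho$ is homeomorphic to an open subset of $\mathbb R^n$.

By (11) and Brouwer's invariance of domain, $\pi(\widehat{\mathcal G}_t\cap\operatorname{int}\mathscr B_\rho)$ is open. Taking $p'=0$ in (11) gives
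$$\pi(\widehat{\mathcal G}_t\cap\operatorname{int}\mathscr B_\rho)\cap\operatorname{int}\mathscr B_{\rho/2}=\pi(\widehat{\mathcal G}_t\cap\mathscr B_\rho)\cap\operatorname{int}\mathscr B_{\rho/2}.$$
This set contains $0$ and is both open and closed in $\operatorname{int}\mathscr B_{\rho/2}$. So it is the whole open ball.

Thus each $x$ with $\|x\|<\rho/2$ equals $\pi(p^k)$ for some $p^k\in\widehat{\mathcal G}_{t_k}\cap\mathscr B_\rho$ and all large $k$. A cluster point $p$ of $\{p^k\}$ lies in $\operatorname{gph}(D+\varphi)$ and satisfies $\pi(p)=x$. As $\rho$ was arbitrary, $\mathscr I+D+\varphi$ is onto, and Minty's theorem applies. □

**Theorem 3** *Assume (M1)–(M3). Put*
$$\theta(w):=\tfrac12\big(Aa(w)+b(w)\big)\qquad(w\in\Lambda_0),$$
*and define $Q$ by (5), with $P$ the orthogonal projection onto $\operatorname{span}\Lambda$. Then $\Lambda$ is convex. If $F$ has a semi-quadratic expansion at $u^*$ for $w\in\Lambda\setminus\{0\}$, then*
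$$C^2(F+\Gamma)(u^*|0)(w)=\tfrac12EF(u^*;w)+\operatorname{cl}\big(\operatorname{conv}Q(w)+N_\Lambda(w)\big). \tag{12}$$
*If, in addition, $\Lambda_0=\Lambda$ and $\theta$ is continuous, then*
$$C^2(F+\Gamma)(u^*|0)(w)=\tfrac12EF(u^*;w)+\theta(w)+N_\Lambda(w). \tag{13}$$

*Proof* Let $D$ be any limit provided by Lemma 4. If $(w^k,z^k)\in\mathcal G_{t_k}$ converges to $(w,z)$, then
$$y^*+t_k(-Aw^k+t_kz^k)\in\Gamma(u^*+t_kw^k),$$
so $w\in\Lambda$. Thus $\operatorname{dom}D\subset\Lambda$.

For $w\in\Lambda_0$, (M3) gives $(a_t,b_t)\to(a(w),b(w))$ as $t\searrow0$ with
$$y^*-tAw+\tfrac12t^2b_t\in\Gamma\big(u^*+tw+\tfrac12t^2a_t\big).$$
This means that $\big(w+\frac12ta_t,\ \frac12(Aa_t+b_t)\big)\in\mathcal G_t$ for all small $t$. Therefore $\theta(w)\in D(w)$.

It follows that $\operatorname{cl}(\operatorname{dom}(D+\varphi))=\Lambda$, so $\Lambda$ is convex. Apply Lemma 2 to $D+\varphi$ with the selection $\theta+\varphi$. Since $\varphi$ is continuous and maps $\Lambda$ into $\operatorname{span}\Lambda$, it cancels from both sides, and
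$$D(w)=\operatorname{cl}\big(\operatorname{conv}Q(w)+N_\Lambda(w)\big)\qquad\forall w\in\Lambda.$$
In particular, $D$ does not depend on the sequence $\{t_k\}$.

By Lemma 4, each point of the outer limit of $\mathcal G_t$ lies in the graph of one such $D$. Each such graph is also contained in the outer limit. Hence $C^2M(0|0)=D$. Finally, the expansion of $F$ gives
$$C^2(F+\Gamma)(u^*|0)(w)=\tfrac12EF(u^*;w)+C^2M(0|0)(w),$$
which proves (12).

If $\theta$ is continuous on $\Lambda$, then $Q(w)=\{P\theta(w)\}$. Since $N_\Lambda(w)$ is invariant under translations by $(\operatorname{span}\Lambda)^\perp$, formula (13) follows. □

*Remark 3* If $M$ is maximal monotone and its graph is a cone, then $\mathcal G_t=\operatorname{gph}(t^{-1}M)$. In that special case, the limit computed above is the classical convergence $t^{-1}M\to N_{M^{-1}(0)}$, usually stated for resolvents [2, Chapter 23]. Theorem 3 identifies the additional term that appears when the graph is not a cone.

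*Remark 4* For equations, (M2) is necessary for (13). Let $\Gamma\equiv\{0\}$ and $0\neq w\in\ker A$. Then (M1) and (M3) hold with $\theta=0$ and $\Lambda=\ker A$. By (9), the derivative is $\frac12EF(u^*;w)+\operatorname{im}A$, so (13) holds exactly when $\operatorname{im}A=(\ker A)^\perp$. In that case, with the pseudoinverse $A^\dagger$,
$$\langle Ah,h\rangle=\langle Ah,A^\dagger Ah\rangle\ge-\|A^\dagger\|\,\|Ah\|^2,$$
which implies (M2).

We give two ways to verify the assumptions. The first uses the resolvent.

**Corollary 1** *Let $\Gamma$ be maximal monotone and $A$ positive semidefinite. Suppose that, for every $h$, the resolvent $J:=(\mathscr I+\Gamma)^{-1}$ has an expansion*
$$J(u^*+y^*+th)=u^*+tJ_1(h)+\tfrac12t^2J_2(h)+o(t^2)\qquad\text{as }t\searrow0.$$
*Then (M1)–(M3) hold with $\Lambda_0=\Lambda$, and (12) applies with $\theta(w)=\frac12(A-\mathscr I)J_2(w-Aw)$.*

*Proof* Only (M3) needs proof. Let $w\in\Lambda$ and $h:=w-Aw$. Since $(w,-Aw)$ is tangent to $\operatorname{gph}\Gamma$ and $J$ is Lipschitz, we have $J_1(h)=w$. The curve $(J(x_t),x_t-J(x_t))$ with $x_t:=u^*+y^*+th$ lies in $\operatorname{gph}\Gamma$. It yields the inner second-order tangent $(J_2(h),-J_2(h))$. □

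The projections onto second-order and semidefinite cones have such expansions [6,13], and hence so do the projections onto products of these cones. For semialgebraic $J$, it suffices that the first-order remainder be $O(t^2)$, because a bounded semialgebraic function of $t$ has a limit as $t\searrow0$.

The second way replaces (M2) by a condition on the first-order derivative alone, known as cohypomonotonicity [7].

**Corollary 2** *Let $\Gamma$ be maximal monotone. Suppose there are a closed cone $\mathcal K\subset\mathbb R^{2n}$ and a mapping $\Psi$ of class $C^2$ near $0$, with $\Psi(0)=(u^*,y^*)$ and $\Psi'(0)=\mathscr I$, such that*
$$\Psi(p)\in\operatorname{gph}\Gamma\iff p\in\mathcal K\qquad\text{for all }p\text{ near }0.$$
*Suppose also that, for some $c_0\ge0$,*
$$\langle z-z',w-w'\rangle\ge-c_0\|z-z'\|^2\qquad\forall(w,z),(w',z')\in\operatorname{gph}\big(A+C\Gamma(u^*|y^*)\big). \tag{14}$$
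*Then (M1)–(M3) hold with $\Lambda_0=\Lambda$, and (13) applies with*
$$\theta(w)=\tfrac12(A,\mathscr I)\,\Psi''(0)[\omega,\omega],\qquad\omega=(w,-Aw).$$

*Proof* Since $\Psi$ is a local diffeomorphism with $\Psi'(0)=\mathscr I$, we have $\mathcal K=\operatorname{gph}C\Gamma(u^*|y^*)$. The curves $t\mapsto\Psi(t\omega)$ give (M3) with the stated continuous $\theta$. Maximal monotonicity gives (M1).

For (M2), let $B(h,\eta):=(h,Ah+\eta)$ and $\Theta(p):=B\Psi^{-1}\big((u^*,y^*)+B^{-1}p\big)$. This mapping is $C^2$ near $0$ with $\Theta'(0)=\mathscr I$. It sends the points of $\operatorname{gph}M$ near $0$ into $B\mathcal K=\operatorname{gph}(A+C\Gamma(u^*|y^*))$. For two such points $p=(h,y)$ and $p'=(h',y')$ with $\rho:=\|p\|+\|p'\|\le1$,
$$\|\Theta(p)-\Theta(p')-(p-p')\|\le c_1\rho\|p-p'\|$$
for some constant $c_1$. Applying (14) to $\Theta(p)$ and $\Theta(p')$ therefore gives a constant $c_2$ with
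$$\langle y-y',h-h'\rangle\ge-c_0\|y-y'\|^2-c_2\rho\|p-p'\|^2.$$
Thus (M2) holds for any $c>c_0+c_2$. □

We now make this explicit for $\Gamma=N_{\mathbb S^m_+}$ and $F:\mathbb S^m\to\mathbb S^m$. Let $X^*$ solve (1), and put $Y^*:=-F(X^*)$. We work in an orthonormal basis in which $X^*+Y^*=\operatorname{diag}(\zeta)$. Then $X^*$ and $Y^*$ are the positive and negative semidefinite parts of this matrix.

Let $\alpha,\beta,\gamma$ index the positive, zero and negative entries of $\zeta$. For $H\in\mathbb S^m$, let $H_d$ be its block diagonal part with respect to this partition. Define the critical cone
$$\mathcal C:=\{H\mid H_{\beta\beta}\succeq0,\ H_{\beta\gamma}=0,\ H_{\gamma\gamma}=0\}.$$
Define the linear operator $\Sigma$ by $(\Sigma H)_{ij}=(\Sigma H)_{ji}:=(|\zeta_j|/\zeta_i)H_{ij}$ for $i\in\alpha$, $j\in\gamma$, with all other entries zero. For $H,G\in\mathbb S^m$, let $W=W(H,G)$ be the skew-symmetric matrix with
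$$W_{ij}:=\begin{cases}\dfrac{(H+G)_{ij}}{\zeta_j-\zeta_i}&\text{if }i,j\text{ lie in different sets among }\alpha,\beta,\gamma,\\[2mm] 0&\text{otherwise.}\end{cases}$$
We write $[W,H]:=WH-HW$.

**Corollary 3** *In this setting, $\Lambda=\{H\mid0\in(A+\Sigma)H+N_{\mathcal C}(H)\}$. Suppose that*
$$\langle(A+\Sigma)H,H\rangle\ge0\qquad\forall H\in\operatorname{span}\mathcal C, \tag{15}$$
*as is the case when $A$ is positive semidefinite. Then (13) holds for each $H\in\Lambda\setminus\{0\}$ for which $F$ has a semi-quadratic expansion at $X^*$, with*
$$\theta(H)=\tfrac12\big(A[W,H+H_d]+[W,G+G_d]\big),\qquad G:=-AH,\quad W:=W(H,G). \tag{16}$$

*Proof* For arbitrary $H,G$, put $H_0:=H-[W,X^*]$ and $G_0:=G-[W,Y^*]$, and define
$$\Psi(H,G):=\big(e^W(X^*+H_0)e^{-W},\ e^W(Y^*+G_0)e^{-W}\big).$$
The matrices $W,H_0,G_0$ depend linearly on $p=(H,G)$. Expanding the exponentials gives $\Psi'(0)=\mathscr I$ and
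$$\Psi''(0)[p,p]=\big([W,H+H_0],\ [W,G+G_0]\big). \tag{17}$$

Let $\Pi$ denote projection onto the semidefinite cone of the appropriate size. Recall that $Y\in\Gamma(X)$ if and only if $X=\Pi(X+Y)$. The choice of $W$ ensures $H_0+G_0=(H+G)_d$, and $e^W$ is orthogonal. Hence $\Psi(H,G)\in\operatorname{gph}\Gamma$ if and only if
$$X^*+H_0=\Pi\big(\operatorname{diag}(\zeta)+(H+G)_d\big).$$
The argument of $\Pi$ is block diagonal. For small $(H,G)$, its $\alpha$-block is positive definite and its $\gamma$-block is negative definite. So the last equality becomes
$$H_0=\operatorname{diag}\big((H+G)_{\alpha\alpha},\ \Pi((H+G)_{\beta\beta}),\ 0\big). \tag{18}$$
Equation (18) defines a closed cone $\mathcal K$. Read block by block, it says
$$G_{\alpha\alpha}=0,\quad G_{\alpha\beta}=0,\quad G_{\alpha\gamma}=(\Sigma H)_{\alpha\gamma},\quad H_{\beta\beta}=\Pi\big((H+G)_{\beta\beta}\big),\quad H_{\beta\gamma}=0,\quad H_{\gamma\gamma}=0.$$
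This is the inclusion $G\in\Sigma H+N_{\mathcal C}(H)$. We have recovered the known formula $C\Gamma(X^*|Y^*)=\Sigma+N_{\mathcal C}$ (cf. [17]), and with it the description of $\Lambda$.

By (15), $A+\Sigma+N_{\mathcal C}$ is monotone, so (14) holds with $c_0=0$. On $\mathcal K$, the matrices $H_0$ and $G_0$ are block diagonal, while $[W,X^*]$ and $[W,Y^*]$ have zero diagonal blocks. Thus $H_0=H_d$ and $G_0=G_d$ there. Corollary 2 and (17) complete the proof. □

The next example shows that Theorem 3 cannot be obtained from Theorem 2 or from [9].

*Example 3* In $\mathbb S^2$, put $P_i:=e_ie_i^\top$ and $U:=e_1e_2^\top+e_2e_1^\top$. Let $\Gamma=N_{\mathbb S^2_+}$, $F(X)=X_{22}P_2$ and $X^*=0$. Then $A$ is positive semidefinite, $\Lambda=\mathbb R_+P_1$ and $\theta=0$. Corollary 3 gives
$$C^2(F+\Gamma)(0|0)(P_1)=N_\Lambda(P_1)=\operatorname{span}\{P_2,U\}.$$
The element $U$ can also be seen directly. With $\tau=t^{1/3}$, $x=(1,\tau)^\top$ and $\nu=(-\tau,1)^\top$, take $X=txx^\top$ and $Y=-t\tau^2\nu\nu^\top\in\Gamma(X)$. Then $F(X)+Y=t^2U-t^{7/3}P_1$. This curve departs from the ray $tP_1$ at order $t^{4/3}$.

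Since $\operatorname{gph}\Gamma$ is a cone, its second-order tangent set for the direction $(P_1,0)$ is $T_{\operatorname{gph}\Gamma}(P_1,0)$. Each element $(a,b)$ of that set has $b\in\Gamma(P_1)=\mathbb R_-P_2$, because $\Gamma$ has a closed graph and its values are cones. Hence $\operatorname{cl}(LT^2)\subset\mathbb RP_2$. On the other hand, $Z\supset\Gamma(0)$, so $-P_1\in T_Z(0)$.

The derivative thus lies strictly between $\operatorname{cl}(LT^2)$ and $T_Z(0)$. No splitting into finitely many closed components makes Theorem 2 applicable, since all sets $R_i$ would lie in $\mathbb RP_2$. The sum of the derivatives of $F$ and $\Gamma$ is also too small: it equals $\operatorname{im}A+\Gamma(P_1)=\mathbb RP_2$. □

## 4 Application: Tangents under Square-Root Regularity Conditions

Let $S$ have a closed graph, put $\mathrm{SOL}:=S^{-1}(0)$, and let $\xi^*\in\mathrm{SOL}$. Consider the following estimates, each required for some $c>0$ and all $\xi$ near $\xi^*$:
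$$\operatorname{dist}[\xi,\mathrm{SOL}]\le c\sqrt{\operatorname{dist}[0,S(\xi)]}, \tag{19}$$
$$\|\xi-\xi^*\|\le c\sqrt{\operatorname{dist}[0,S(\xi)]}. \tag{20}$$
Put $\mathcal T:=\{\omega\ne0\mid0\in C^2S(\xi^*|0)(\omega)\}$. Two facts are known:

- Estimate (19) implies $T_{\mathrm{SOL}}(\xi^*)=\{0\}\cup\mathcal T$; see [15, Proposition 34] and [9, Theorem 4].
- Estimate (20) holds if and only if $\mathcal T=\varnothing$; see [12, Corollary 3.5].

So it remains to compute $\mathcal T$, which was done for polyhedral data in [9, Section 4].

### 4.1 Equations with Nonpolyhedral Constraints

**Theorem 4** *Let $S=\Phi+\Delta_\Omega$, where $\Phi$ is continuous and has a semi-quadratic expansion at $\xi^*\in\mathrm{SOL}$ for all nonzero directions. Put $L:=\Phi'(\xi^*)$. Let $\Omega$ be closed and proximally regular at $\xi^*$. For every nonzero $\omega\in\ker L\cap T_\Omega(\xi^*)$, suppose that $T^2_\Omega(\xi^*|\omega)$ is convex and that $\Omega$ is parabolically regular at $\xi^*$ in direction $\omega$. Then $\mathcal T$ consists of the nonzero $\omega\in\ker L\cap T_\Omega(\xi^*)$ satisfying*
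$$\langle\lambda,E\Phi(\xi^*;\omega)\rangle+\sigma_{T^2_\Omega(\xi^*|\omega)}(L^\top\lambda)\ge0\qquad\text{whenever }L^\top\lambda\in N_\Omega(\xi^*).$$
*Under (19), these are exactly the nonzero tangents to $\mathrm{SOL}$ at $\xi^*$.*

*Proof* By Lemma 3 and Theorem 1(b), a direction $\omega\ne0$ belongs to $\mathcal T$ exactly when $\omega\in\ker L\cap T_\Omega(\xi^*)$ and $-E\Phi(\xi^*;\omega)\in\operatorname{cl}(LT^2)$. By convexity, the latter means $-\langle\lambda,E\Phi(\xi^*;\omega)\rangle\le\sigma_{T^2}(L^\top\lambda)$ for all $\lambda$. By Lemma 1(c), only those $\lambda$ with $L^\top\lambda\in N_\Omega(\xi^*)$ impose a restriction. □

For $\Omega=\mathbb S^m_+$, the assumptions on the set always hold. With $\xi^*=X^*$ and $\omega=H$, the support function in Theorem 4 equals $2\langle L^\top\lambda,H(X^*)^\dagger H\rangle$; see [4, Section 5.3].

### 4.2 Semidefinite Complementarity Systems

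The system
$$X\succeq0,\qquad F(X)\succeq0,\qquad\langle X,F(X)\rangle=0$$
is the generalized equation $0\in S(X)$ with $S=F+N_{\mathbb S^m_+}$.

**Theorem 5** *Let $F$ be continuous with a semi-quadratic expansion at a solution $X^*$ for all nonzero directions, and assume (15). With $\Lambda$ and $\theta$ from Corollary 3, put $g(H):=\frac12EF(X^*;H)+\theta(H)$. Then*
$$\mathcal T=\big\{H\in\Lambda\setminus\{0\}\ \big|\ \langle g(H),H\rangle=0,\ \ \langle g(H),H'\rangle\ge0\ \ \forall H'\in\Lambda\big\}.$$
*Under (19), this is the set of nonzero tangents to $\mathrm{SOL}$ at $X^*$. It is empty if and only if (20) holds.*

*Proof* By Corollary 3, a matrix $H\ne0$ belongs to $\mathcal T$ exactly when $H\in\Lambda$ and $-g(H)\in N_\Lambda(H)$. Since $\Lambda$ is a closed convex cone, this is the stated system. The other assertions follow from the two facts recalled above. □

*Remark 5* Add the term $-X_{11}^2U$ to $F$ in Example 3. Then $g(P_1)=-U$, so $P_1\in\mathcal T$ and (20) fails. Using $\operatorname{cl}(LT^2)$ in place of $N_\Lambda(P_1)$ would wrongly predict that (20) holds.

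## Conclusion

We have extended the sum-rules of [9] in two ways. The rule based on the closed image of the second-order tangent set holds for finite unions of outer second-order regular sets. For proximally regular sets with convex second-order tangent set, its validity for all smooth mappings is equivalent to directional parabolic regularity. Under (M1)–(M3), a different rule gives the derivative through a curvature term and the normal cone to the linearized solution set. It is explicit for semidefinite complementarity systems satisfying (15). We do not obtain a formula for such systems with an arbitrary Jacobian.
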